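# An elementary proof and a correction of the error bound for preconditioned profiled independence screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. (2020) state that the preconditioned profiled independence screening (PPIS) estimator is uniformly consistent at an explicit rate. Their setting is a sparse Gaussian linear model whose predictor covariance has a fixed number of spikes of size $O(n)$, with $\log p\asymp n^h$, $0<h<1$, and a known number of factors. We show that the statement is false in this generality and give a short proof of its sharp replacement. Under the same conditions, the maximal error has exactly the order of the largest bias of marginal regression plus $\{\operatorname{var}(y_1)\log p/n\}^{1/2}$. The published bound therefore holds if and only if this deterministic quantity satisfies it, as happens when the coefficients are bounded and the predictors have equal variances. The proof rests on Gaussian and chi-square tails and one inequality for the Wishart density. A second short argument gives the rate $(\log p/n)^{1/2}$ for a fixed number of spikes of any size. It applies when $p/n\to\infty$, $\log p=o(n)$, the coefficients have bounded $\ell_1$ norm, and the spike eigenvectors have entries $O\{(\log p/p)^{1/2}\}$.

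**KEYWORDS**
high dimensionality, marginal regression, preconditioning, screening, spiked population model, Wishart density

## 1 | INTRODUCTION

When a linear model has many more predictors than observations, a common first step is to score each predictor and discard those with low scores. *Sure independence screening* (SIS; Fan & Lv, 2008) uses marginal regression for this purpose, and is biased when the predictors are correlated. Two remedies transform the data first. Factor profiling (H. Wang, 2012) projects out the leading principal components. Preconditioning (Jia & Rohe, 2012) equalizes the singular values of the design, and *high-dimensional ordinary least squares projection* (HOLP; X. Wang & Leng, 2016) is closely related to it. The PPIS method of Zhao et al. (2020) applies both transformations. Its main guarantee is their Theorem 2, which asserts that

$$
\max_{1\le j\le p}|\hat\beta_j-\beta_{0j}|=O_p(\delta_n),\qquad \delta_n=n^{-(s-t)/2}\vee\sqrt{\frac{\log p}{n}},\tag{1}
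$$

under the four conditions recalled in Section 2.3. The exponents $s>t$ describe the sizes of the large and the moderate spikes.

The original proof is in an online supplement that we have not seen. According to the main text, it has at least four lemmas, one of which concerns consistent estimation of the latent factor space. We know of no other proof. Tanaka and Matsui (2023) study a truncated version of PPIS numerically. The closest theory is that of X. Wang and Leng (2016) and X. Wang, Leng, and Dunson (2015), who analyse HOLP through distributions on the Stiefel manifold. Their bounds involve the condition number of the covariance matrix, which diverges here, and they do not cover profiling.

In this article, we determine the exact order of the left side of (1) under the original conditions. **The bound (1) does not follow from those conditions**, so it cannot be proved as printed. In Example 1, all the conditions hold and the maximal error converges to 1. Theorem 1 gives a necessary and sufficient condition for (1), and thus proves (1) in every case covered by the original conditions in which it is true.

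The proof is short because, under these conditions, the two transformations have almost no effect. The Gram matrix $XX^T$ is close to a multiple of the identity, so preconditioning is essentially a rescaling. Its leading eigenvectors are nearly independent of any given column of $X$, so profiling removes a negligible part of that column. What remains is marginal regression. No factor estimation, eigenvector perturbation or eigenvalue gap is needed. Theorem 2 treats spikes of arbitrary size by a symmetry argument, assuming that their eigenvectors are spread over the coordinates.

Several ingredients have precedents. The near-sphericity of $XX^T$ goes back to Hall, Marron, and Neeman (2005). Jung and Marron (2009) and Shen, Shen, and Marron (2016) show that principal components miss weak spikes. Likelihood ratios of Wishart densities with many degrees of freedom were used by Jiang and Li (2015) and Bubeck, Ding, Eldan, and Rácz (2016) for comparison with Gaussian ensembles. Here we compare a Wishart law with its own translate. The proof of Theorem 2 combines rotational invariance, as in Fan and Lv (2008) and the HOLP papers, with the Johnson–Lindenstrauss calculation (see Dasgupta & Gupta, 2003).

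Section 2 sets out the model and the theorems. Section 3 gives examples, and Section 4 concludes. Complete proofs are in the Supporting Information at the end of the article.

## 2 | THE METHODOLOGY AND THEORY

### 2.1 | Linear regression under a spiked population model

We observe
$$y=X\beta_0+\varepsilon,$$
where $X=(x_{(1)},\dots,x_{(p)})\in\mathbf R^{n\times p}$ and $p>n$. The true model is $\mathcal S_T=\{j:\beta_{0j}\ne0\}$. The design is

$$
X=\sum_{k=1}^r\sqrt{\theta_k}\,z_ku_k^{*T}+\sigma_0\Lambda .\tag{2}
$$

Here $u_1^*,\dots,u_r^*\in\mathbf R^p$ are orthonormal and $\theta_1\ge\dots\ge\theta_r>0$. All entries of $z_1,\dots,z_r\in\mathbf R^n$ and $\Lambda\in\mathbf R^{n\times p}$ are independent $N(0,1)$ variables. The rows of $X$ are therefore independent $N(0,\Sigma)$ vectors, with
$$\Sigma=\sigma_0^2I_p+\sum_{k=1}^r\theta_ku_k^*u_k^{*T}.$$
Equation (7) of Zhao et al. (2020) prints $\sigma_0^2\Lambda$ for the last term of (2), which only renames a constant.

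We write $e_j$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 | The error of preconditioned profiled independence screening

Let $X=UDV^T$ be the thin singular value decomposition. The singular values are almost surely distinct and positive, and we order them as $\mu_1>\dots>\mu_n$. The subscript I denotes the first $d$ singular components, and II the remaining $n-d$. PPIS ranks the predictors by $|\hat\beta_j|$, where

$$
F=U_{\rm II}D_{\rm II}^{-1}U_{\rm II}^T,\qquad \hat\beta_j=\frac{x_{(j)}^TF^2y}{x_{(j)}^TF^2x_{(j)}}.\tag{3}
$$

Define the population marginal regression coefficients and the response variance by
$$b_j=\frac{(\Sigma\beta_0)_j}{\Sigma_{jj}},\qquad v=\beta_0^T\Sigma\beta_0+\sigma^2,$$
where $\sigma^2$ is the noise variance. Put
$$\tau_n=\sqrt{\frac{v\log p}{n}},\qquad R_n=\max_j|b_j-\beta_{0j}|+\tau_n .$$

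**Theorem 1.** *Suppose that Conditions 1–4 of Section 2.3 hold and $d=d_0$. There are constants $0<c<C$ such that, with probability tending to one,*

$$\max_j|\hat\beta_j-b_j|\le C\tau_n\tag{4}$$

*and*

$$cR_n\le\max_j|\hat\beta_j-\beta_{0j}|\le CR_n.\tag{5}$$

*Consequently, (1) holds if and only if $R_n=O(\delta_n)$.*

If $R_n=o(\min_{j\in\mathcal S_T}|\beta_{0j}|)$, then (5) shows that the relevant predictors are ranked first with probability tending to one. This is the path consistency sought by Zhao et al. (2020). The next result gives an easily checked case of (1).

**Corollary 1.** *In the setting of Theorem 1, suppose that $\|\beta_0\|_1=O(1)$. Then (1) holds if $\max_j(\Sigma_{jj}-\sigma_0^2)=O(\delta_n)$. In particular, it holds if all predictors have the same variance.*

### 2.3 | Conditions and assumptions

The following are the conditions of Zhao et al. (2020), in our notation.

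**Condition 1.** Model (2) holds with fixed $\sigma_0>0$ and fixed $r=d_0+m$. The spikes $\theta_1,\dots,\theta_r$ are $\lambda_1\ge\dots\ge\lambda_{d_0}>\omega_1\ge\dots\ge\omega_m$. For positive constants $c_1,c_2,c_3$ and exponents $0\le t<s\le1$,

$$\lambda_1\le c_1n,\qquad\lambda_{d_0}\ge c_2n^s,\qquad\omega_1\le c_3n^t.\tag{6}$$

Among the ratios of consecutive eigenvalues of $\Sigma$, the $d_0$th is of larger order than all the others.

**Condition 2.** The size $|\mathcal S_T|$ is fixed. Up to rounding of $p$, $\log p=c_4n^h$ with $c_4>0$ and $0<h<1$.

**Condition 3.** The noise $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$ is fixed.

**Condition 4.** The rows of $Z^*=X\Sigma^{-1/2}$ are spherically symmetric. For some $c_5>1$ and $C_1>0$, the eigenvalues of $Z^*Z^{*T}/p$ lie in $[1/c_5,c_5]$ with probability at least $1-e^{-C_1n}$.

Condition 4 is automatic under (2) when $p/n\to\infty$. Indeed, the singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

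Two features of these conditions explain Theorem 1. The spikes are polynomial in $n$ while $p$ is superpolynomial, so the spikes barely affect $XX^T$. Also, the eigenvectors $u_k^*$ are unrestricted, so such spikes can still create strong correlations within a small group of predictors.

### 2.4 | Spikes of arbitrary size

A pervasive factor has a spike of order $p$, which Conditions 1 and 2 exclude. To cover this case, let $P$ be the orthogonal projection onto $\mathcal L=\operatorname{span}(u_1^*,\dots,u_r^*)$, and set
$$\kappa_n=\sqrt{p/n}\,\max_j\|Pe_j\|.$$

**Theorem 2.** *Suppose that model (2) holds with fixed $r$ and $\sigma_0$ and arbitrary spikes, and that Conditions 3 and 4 hold. If $\log p=o(n)$, $\|\beta_0\|_1=O(1)$ and $\kappa_n\to0$, then for every fixed $d\ge0$,*
$$\max_j|\hat\beta_j-\beta_{0j}|=O_p\Big(\kappa_n+\sqrt{\frac{\log p}{n}}\Big).$$
*In particular, (1) holds if in addition $\kappa_n=O(\delta_n)$.*

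If the entries of the $u_k^*$ are uniformly $O\{(\log p/p)^{1/2}\}$, the rate is $(\log p/n)^{1/2}$. The theorem does not require $d$ to equal the number of factors.

## 3 | EXAMPLES

In Examples 1 and 2, take
$$\sigma_0=\sigma=1,\quad d=d_0=m=1,\quad\lambda_1=n,\quad\omega_1=1,\quad u_2^*=e_p,$$
and let $p$ be as in Condition 2. The consecutive eigenvalue ratios are $(n+1)/2,\,2,\,1,\dots,1$. Conditions 1–4 hold with $s=1$ and $t=0$, and $\delta_n\to0$.

**Example 1** (Bias). Let $u_1^*=n^{-1/2}(e_1+\dots+e_n)$ and $\beta_0=-e_1+2e_2$. The first $n$ predictors have variance 2 and pairwise covariance 1. Hence $v=7$ and
$$b_1=0,\qquad b_2=\tfrac32,\qquad b_3=\dots=b_n=\tfrac12,\qquad b_j=0\quad(j>n).$$
By (4), $\max_j|\hat\beta_j-\beta_{0j}|\to1$ in probability, contradicting (1). With probability tending to one, the relevant first predictor is ranked below at least $n-2$ irrelevant ones, so path consistency also fails. All variances and coefficients in this example are bounded.

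**Example 2** (Variance). Let $u_1^*=e_1$ and $\beta_0=e_1$. The predictors are independent and $b_j=\beta_{0j}$ for all $j$, but $v=n+2$. By (5), the maximal error has exact order $\sqrt{\log p}$. Thus neither term of $R_n$ can be omitted.

**Example 3** (A pervasive factor). Let $\Sigma$ have unit diagonal and all off-diagonal entries equal to a fixed $\varphi\in(0,1)$. Then $r=1$, $\theta_1=\varphi p$ and $\kappa_n=n^{-1/2}$. Suppose that Condition 3 holds, $p/n\to\infty$, $\log p=o(n)$ and $\|\beta_0\|_1=O(1)$. Theorem 2 gives the rate $(\log p/n)^{1/2}$.

Reading $n$ in (6) as a misprint for $p$ would not rescue (1). The proof of Theorem 1 uses only the size restrictions (S2) below. Example 1 therefore still applies when $\lambda_1$ and the size of the correlated block both equal $\lfloor p^{1/4}\rfloor$. It then satisfies the altered condition with $s=1/4$ and $t=0$.

## 4 | CONCLUSION

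Under the conditions of Zhao et al. (2020), PPIS estimates the marginal regression coefficients, and its maximal error has exact order $R_n$. Their bound is valid precisely when $R_n=O(\delta_n)$. Under the assumptions of Theorem 2, PPIS also removes the effect of pervasive factors. Both proofs use the Gaussian design, and both treat $d$ and the number of spikes as fixed.

## SUPPORTING INFORMATION

Throughout, $n$ is sufficiently large, constants may change from line to line, and $O(\cdot)$ terms are uniform in the predictor indices. Write $\gamma_n=\sqrt{\log p/n}$. We use two standard facts.

First, by Lemma 1 of Laurent and Massart (2000),

$$\Pr\{|\chi_k^2-k|>2\sqrt{kx}+2x\}\le2e^{-x}\qquad(x>0).\tag{S1}$$

We always take $x=3\log p$.

Second, let $Z$ be a standard Gaussian $n\times\nu$ matrix with $\nu\ge n$. Then $ZZ^T$ has the Wishart density, which on positive definite matrices $A$ is proportional to $(\det A)^{(\nu-n-1)/2}e^{-\operatorname{tr}A/2}$ (Muirhead, 1982, Theorem 3.2.1).

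### S1 | Proof of Theorem 1

Dividing $X$ and $y$ by $\sigma_0$ leaves $\hat\beta_j$, $\beta_{0j}$ and $b_j$ unchanged, and multiplies $v$ by a constant. We may therefore take $\sigma_0=1$. Conditions 1 and 2 imply

$$\theta_1\le p^{1/4},\qquad n=p^{o(1)},\qquad\log p=o(n).\tag{S2}$$

Let $G=XX^T$ and $\Omega=\{\|G-pI_n\|\le p^{2/3}\}$. The diagonal entries of $G$ have mean $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2$. The other entries have mean zero and variance $\operatorname{tr}\Sigma^2$. Hence
$$E\|G-(\operatorname{tr}\Sigma)I_n\|_F^2=n(n+1)\operatorname{tr}\Sigma^2=O(n^2p).$$
Since $\operatorname{tr}\Sigma=p+O(p^{1/4})$, Markov's inequality gives $\Pr(\Omega)\to1$. On $\Omega$ we have $|p/\mu_i^2-1|\le2p^{-1/3}$ for every $i$, and so

$$\|pF^2-(I_n-U_{\rm I}U_{\rm I}^T)\|\le2p^{-1/3}.\tag{S3}$$

The dependence of $U_{\rm I}$ on the columns of $X$ is handled by the following lemma.

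**Lemma 1.** *Under (2) with $\sigma_0=1$, fixed $d$ and $r$, and (S2), every deterministic $a\in\mathbf R^p$ satisfies*
$$\Pr\big(\Omega\cap\{\|U_{\rm I}^TXa\|^2>7\,a^T\Sigma a\,\log p\}\big)\le8p^{-3}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto an $(r+1)$-dimensional subspace containing $a,u_1^*,\dots,u_r^*$. Put
$$Y=X\Pi,\qquad M=YY^T,\qquad G_0=X(I_p-\Pi)X^T,$$
so that $G=G_0+M$ and $Xa=Ya$. The matrix $\Sigma$ commutes with $\Pi$ and acts as the identity on its kernel. Therefore $G_0$ is independent of $Y$ and has the Wishart density
$$f(A)\propto(\det A)^qe^{-\operatorname{tr}A/2},\qquad2q=p-r-n-2.$$
Also, $\operatorname{tr}M\le(1+\theta_1)\|Z^*\Pi\|_F^2$ and $\|Z^*\Pi\|_F^2\sim\chi^2_{n(r+1)}$. By (S1) and (S2), $\operatorname{tr}M\le p^{1/3}$ outside an event of probability $2p^{-3}$.

Fix $Y$ with $\operatorname{tr}M\le p^{1/3}$. The conditional density of $G$ is $f(A-M)$. If $\|A-pI_n\|\le p^{2/3}$, then $A-M$ is positive definite. Applying $\log(1-x)\le-x$ to the eigenvalues of $A^{-1/2}MA^{-1/2}$ gives
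$$
\log\frac{f(A-M)}{f(A)}\le\frac{\operatorname{tr}M}{2}-q\operatorname{tr}(A^{-1}M)\le\frac{\operatorname{tr}M}{2}\cdot\frac{p^{2/3}+n+r+2}{p+p^{2/3}}\le1 .
$$
Thus, on $\Omega$, the conditional density of $G$ is at most $e$ times the density of $G_0$.

Let $U_0$ consist of the $d$ leading eigenvectors of $G_0$. Integrating the density bound, and then averaging over $Y$, bounds the probability in the lemma by
$$2p^{-3}+e\Pr\{\|U_0^TYa\|^2>7\,a^T\Sigma a\,\log p\}.$$
Now $Ya\sim N(0,a^T\Sigma a\,I_n)$ is independent of $U_0$, so $\|U_0^TYa\|^2$ has the law of $a^T\Sigma a\,\chi_d^2$. By (S1), the last probability is at most $2p^{-3}$. ∎

**Upper bound.** Put $\xi_0=y/\sqrt v$ and $\xi_j=x_{(j)}/\sqrt{\Sigma_{jj}}$ for $1\le j\le p$. Let $\rho_{jk}$ be the correlation between corresponding entries of $\xi_j$ and $\xi_k$. Then $\xi_j\pm\xi_k\sim N\{0,(2\pm2\rho_{jk})I_n\}$. Apply (S1) to these vectors and use
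$$4\xi_j^T\xi_k=\|\xi_j+\xi_k\|^2-\|\xi_j-\xi_k\|^2 .$$
A union bound shows that, with probability tending to one,

$$\xi_j^T\xi_k=n\{\rho_{jk}+O(\gamma_n)\}\qquad(0\le j,k\le p).\tag{S4}$$

Next apply Lemma 1 to $a=e_1,\dots,e_p,\beta_0$, and note that $U_{\rm I}^T\varepsilon\sim N(0,\sigma^2I_d)$ by Condition 3. With probability tending to one, $\|U_{\rm I}^T\xi_j\|^2\le14\log p$ for all $0\le j\le p$. Together with (S3) and (S4), this gives
$$|p\,\xi_j^TF^2\xi_k-\xi_j^T\xi_k|\le14\log p+O(np^{-1/3})=O(\log p).$$
Substituting in (3), we obtain

$$\hat\beta_j=\sqrt{\frac{v}{\Sigma_{jj}}}\;\frac{\xi_j^T\xi_0+O(\log p)}{n\{1+O(\gamma_n)\}}.\tag{S5}$$

By (S4), the second fraction equals $\rho_{j0}+O(\gamma_n)$. Since $b_j=\rho_{j0}\sqrt{v/\Sigma_{jj}}$ and $\Sigma_{jj}\ge1$, this proves (4). The upper bound in (5) follows from the triangle inequality.

**Lower bound.** Let $J=\{j\notin\mathcal S_T:\Sigma_{jj}\le2\}$. Because $\sum_j(\Sigma_{jj}-1)\le rp^{1/4}$, we have $|J|\ge p/2$.

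Condition on $z_1,\dots,z_r$, on $\varepsilon$, and on the columns of $\Lambda$ indexed by $\mathcal S_T$. These determine $y$. The variables $x_{(j)}^Ty/\|y\|$, $j\in J$, are then independent normal variables with variance 1. Whatever its mean, each exceeds $\sqrt{\log p}$ in absolute value with probability at least
$$\Pr\{|N(0,1)|>\sqrt{\log p}\}\ge p^{-2/3}.$$
Hence at least one of them does so, with probability at least $1-\exp(-p^{1/3}/2)$. For such an index $j$, (S4) gives
$$|\xi_j^T\xi_0|\ge\|\xi_0\|\sqrt{(\log p)/2}\ge\tfrac12\sqrt{n\log p}.$$
Since $\log p=o(\sqrt{n\log p})$, (S5) yields $|\hat\beta_j|\ge c\tau_n$, while $\beta_{0j}=0$.

Thus $E_n=\max_j|\hat\beta_j-\beta_{0j}|$ satisfies $E_n\ge c\tau_n$ with probability tending to one. Combining this with (4),
$$R_n\le E_n+(C+1)\tau_n\le\{1+(C+1)/c\}E_n,$$
which completes (5). As $R_n$ is deterministic, (5) shows that $E_n=O_p(\delta_n)$ if and only if $R_n=O(\delta_n)$. ∎

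*Remark.* Take $a=u_1^*$ in Lemma 1. Since $Xu_1^*=\sqrt{\lambda_1}z_1+\Lambda u_1^*$ and $\lambda_1\to\infty$,
$$\|U_{\rm I}^Tz_1\|=O_p\big(\sqrt{\log p}+\sqrt{n/\lambda_1}\big)=o_p(\|z_1\|).$$
Under Conditions 1–4, the estimated factor space is therefore asymptotically orthogonal to the leading factor.

### S2 | Proof of Corollary 1

The matrix $\Sigma-\sigma_0^2I_p$ is positive semidefinite with diagonal entries $O(\delta_n)$, so all its entries are $O(\delta_n)$. Therefore
$$b_j-\beta_{0j}=\Sigma_{jj}^{-1}\sum_{k\ne j}\Sigma_{jk}\beta_{0k}=O(\delta_n),\qquad v=O(1),$$
and $R_n=O(\delta_n)$. If all variances are equal, then $\Sigma_{jj}-\sigma_0^2=p^{-1}\sum_k\theta_k=O(n/p)=O(\delta_n)$. ∎

### S3 | Proof of Theorem 2

Let $H=X^TF^2X=V_{\rm II}V_{\rm II}^T$, an orthogonal projection of rank $n-d$. From (3),

$$\hat\beta_j-\beta_{0j}=H_{jj}^{-1}\Big(\sum_{k\ne j}H_{jk}\beta_{0k}+x_{(j)}^TF^2\varepsilon\Big).\tag{S6}$$

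If an orthogonal matrix $Q$ fixes $\mathcal L$ pointwise, then $XQ$ has the law of $X$, and so $Q^THQ$ has the law of $H$. Hence, for a deterministic unit vector $a\in\mathcal L^\perp$, the variable $a^THa$ has the law of $g^THg/\|g\|^2$. Here $g$ is a standard Gaussian vector in $\mathcal L^\perp$, independent of $H$.

The compression of $H$ to $\mathcal L^\perp$ has eigenvalues in $[0,1]$, of which at most $n-d$ are nonzero. At least $n-d-r$ of them equal 1, because the range of $H$ meets $\mathcal L^\perp$ in at least that dimension. Given $H$, the variable $g^THg$ therefore lies between a $\chi^2_{n-d-r}$ and a $\chi^2_{n-d}$ variable. Also $\|g\|^2\sim\chi^2_{p-r}$. By (S1), with probability at least $1-6p^{-3}$,
$$(p/n)\,a^THa=1+O(\gamma_n).$$

Put $a_j=(I_p-P)e_j$, and apply the last display to the directions of all nonzero vectors $a_j\pm a_k$. A union bound and polarization give, with probability tending to one,
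$$(p/n)\,a_j^THa_k=a_j^Ta_k+O(\gamma_n)\qquad\text{for all }j,k.$$
In particular, $\sqrt{p/n}\,\|Ha_j\|\le2$. By the definition of $\kappa_n$,
$$\sqrt{p/n}\,\|He_j-Ha_j\|\le\kappa_n,\qquad|a_j^Ta_k-e_j^Te_k|=|P_{jk}|\le\kappa_n^2 .$$
Since $H_{jk}=(He_j)^T(He_k)$, it follows that

$$(p/n)H_{jk}=e_j^Te_k+O(\gamma_n+\kappa_n).\tag{S7}$$

Thus $\min_jH_{jj}\ge n/(2p)$, and the sum over $k$ contributes $O(\gamma_n+\kappa_n)\|\beta_0\|_1$ to (S6).

Given $X$, the variable $x_{(j)}^TF^2\varepsilon$ is centred normal with variance
$$\sigma^2\|F^2x_{(j)}\|^2\le\sigma^2H_{jj}/\mu_n^2 .$$
Since $\Sigma-\sigma_0^2I_p$ is positive semidefinite, Condition 4 gives $\mu_n^2\ge\sigma_0^2p/c_5$ with probability tending to one. By the Gaussian tail bound and a union bound, with probability tending to one,
$$\max_j\frac{|x_{(j)}^TF^2\varepsilon|}{H_{jj}}\le\frac{2\sigma\sqrt{\log p}}{\mu_n\min_j\sqrt{H_{jj}}}=O(\gamma_n).$$
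Inserting both bounds in (S6) proves the theorem. ∎
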